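\documentclass[leqno]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Ex}{\mathbb E}
\DeclareMathOperator{\rmin}{rmin}
\DeclareMathOperator{\rmax}{rmax}
\DeclareMathOperator{\hgt}{ht}

\begin{document}

\title{The Worst-Case Price of Linear Interpolation\\ in Streaming Quantile Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear compactor summarizes the ranks of $N$ keys by a piecewise-linear function with $K$ knots, and makes room for new keys by replacing parts of this function with chords.
Schiefer et al.\ substitute it for the top $t$ levels of the KLL sketch, with an error bound that is exponential in $t$.
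We ask how far that bound can be improved.
Let $M=N/K$, suppose that $N$ is known, and let the keys be distinct $b$-bit integers with $b\ge3\log N$.
We show that the supremum-loss compaction rule has worst-case error $\Theta(\min\{M^2,N\})$, so the exponential dependence is real.
The best possible rule has worst-case error $\Theta(M\log\min\{M,b\})$, measured over all queries, whenever $\min\{M,b\}$ is at least a large constant and at most polynomial in $K$.
The lower bound holds with probability $0.99$ on a fixed stream, even for randomized rules that remember the whole input and place knots anywhere.
The upper bound is attained by a deterministic rule that uses $O(K)$ words.
\end{abstract}

\section{Introduction}

A quantile sketch reads a stream once and then estimates, for any query $q$, the number $R(q)$ of stream items that are at most $q$.
Its \emph{error} is the largest additive error over all queries, and the usual target on a stream of length $n$ is $\eps n$.

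For sketches that only compare items, the deterministic space complexity is $\Theta((1/\eps)\log(\eps n))$.
The upper bound is due to Greenwald and Khanna (GK)~\cite{greenwald}, with later simplifications in~\cite{assadi,gribelyuk}.
The lower bound is due to Cormode and Vesel\'y~\cite{cv}, following Hung and Ting~\cite{hung}.
The randomized sketch of Karnin, Lang, and Liberty (KLL)~\cite{kll} removes the dependence on $n$.
For $b$-bit integers, the q-digest~\cite{qdigest} uses $O(b/\eps)$ words, and Gupta, Singhal, and Wu~\cite{gsw} reduced this to $O(1/\eps)$.

On real data, sketches that interpolate between stored points are often much more accurate.
The best known is the t-digest~\cite{dunning}, which can fail badly on adversarial inputs~\cite{cormode}.
Schiefer, Chen, Indyk, Narayanan, Silwal, and Wagner~\cite{schiefer} combined interpolation with a guarantee by substituting a \emph{linear compactor} for the top $t$ levels of KLL.
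Their bound deteriorates exponentially with $t$, so they take $t=O(1)$.
More recently, SplineSketch~\cite{spline} obtained error $O((n/K)\log\alpha)$ from $K$ interpolated buckets, where $\alpha$ is the aspect ratio of the data.
On $b$-bit integers this is $O(bn/K)$.

Neither guarantee reaches $O(n/K)$ when interpolation is used throughout a long stream, and the lower bounds above do not explain why.
Interpolation does arithmetic on the keys, so it lies outside the comparison model.
Nor can a bound on memory explain it, because $O(K)$ words suffice for error $O(n/K)$~\cite{gsw}.
An obstacle has to come from interpolation itself.

\subsection{Our contributions.}

Consider a linear compactor of capacity $K$ that receives a known number $N$ of distinct $b$-bit keys, where $b\ge3\log N$.
Put $M=N/K$ and $L=\min\{M,b\}$.

Our main result is a lower bound for every sketch that maintains its rank estimate by adding keys and drawing chords (Theorem~\ref{thm:lower}).
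Once $\min\{L,K\}$ exceeds an absolute constant, there is a fixed stream on which the final error is $\Omega(M\log\min\{L,K\})$ with probability $0.99$.
The sketch may be randomized, may put its $K$ knots at arbitrary real positions, and may consult the entire past input when choosing them.
To our knowledge, no bound above the offline one of $\Omega(M)$ was known for this class.

We match this bound when $L\le K^{O(1)}$.
The \emph{bisecting compactor} is a linear compactor with a new deterministic compaction rule.
It uses $O(K)$ words and has error $O(M\log L)$ (Theorem~\ref{thm:upper}).
It prescribes at most half of the points that survive a compaction, so the rest can be fitted to the data.
The same construction gives an interpolated histogram with error $O(M\log b)$ for any monotone interpolant.
In our setting, this replaces the factor $b$ in the guarantee of SplineSketch by $\log b$.

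We also show that the supremum-loss rule of~\cite{schiefer} has worst-case error $\Theta(\min\{M^2,N\})$, attained on sorted input (Theorem~\ref{thm:sup}).
The example survives the KLL levels underneath.
Thus the exponential dependence on $t$ cannot be removed by a better analysis, but it can be removed by a different rule.

\section{Understanding the linear compactor sketch}

We first fix the model and then analyze the original rule.
Throughout, $K\ge16$ is even, $M\ge2$ is an integer, $N=MK$, keys are distinct elements of $\{1,\dots,2^b\}$, and $\log$ has base two.

\subsection{The linear compactor.}

A linear compactor stores at most $K$ keys, each with an estimated rank.
Its rank function $f$ interpolates linearly between them.
It is zero before the first stored key and constant after the last.

Keys are added in batches of $K/2$.
Let $f_Y$ be the rank function of a batch $Y$, interpolated in the same way from the exact ranks within $Y$.
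Adding $Y$ gives every old or new key $z$ the rank $f(z)+f_Y(z)$.
When $K$ keys are stored, a \emph{compaction rule} chooses $K/2$ survivors, whose ranks do not change.
The \emph{supremum-loss rule} chooses them to minimize the largest change in $f$.

This description fixes three conventions for the algorithm of~\cite{schiefer}.
The smallest and largest keys always survive.
The keys that arrive between two compactions are added together.
Finally, as in the analysis there, all incoming keys have the same weight, which we normalize to one.

In the full sketch, with height $H$ and space parameter $k$, that weight is $2^{H-t}$ and $K=tk$.
We regard $H$ as fixed in advance.
The sketch is sized for $n=\Theta(k2^H)$ items, so $N=\Theta(k2^t)$ and $M=\Theta(2^t/t)$.

\subsection{Analysis of the supremum-loss rule.}

The rule can be made to spend its knots on small sharp corners while it erases a large shallow corner a little at a time.

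\begin{theorem}\label{thm:sup}
The supremum-loss rule has error $O(\min\{M^2,N\})$ on every stream.
For even $M$, there is an increasing stream of $N$ integers in $[1,8KN]$ on which its final error is at least $\min\{M^2,N\}/40$, however ties are broken.
\end{theorem}

\begin{proof}
The upper bound is that of~\cite{schiefer}; we include a short argument.
Divide the rank range $[0,N]$ into $\lfloor K/4\rfloor$ equal parts.
Keeping the first and last stored key in each part, and any others, changes $f$ by at most $8M$.
There are $2M$ batches, and adding a batch increases the error by $O(1)$.
Hence the error is $O(M^2)$, and it never exceeds $N$.

For the lower bound, consider two adjacent linear pieces that rise by $n_1$ and $n_2$ and have key spacings (inverse slopes) $s_1$ and $s_2$.
The vertical distance from their common vertex to the chord through their outer ends is
\begin{equation}\label{eq:kink}
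\frac{n_1n_2|s_1-s_2|}{n_1s_1+n_2s_2}.
\end{equation}
Every line misses one of the three vertices by at least half this amount.

Let $B=K/2$ and $d=\lfloor3K/M\rfloor+1\le2K$.
Start at key $1$ and make $B-2$ pieces of $M$ further keys each.
Their spacings alternate between $d$ and $4d$, ending with $4d$.
Call their $B-1$ endpoints \emph{corners}.
This uses at most $N/2$ keys.
Continue with spacing $d$ up to key number $3N/4$, which ends a batch, and finish with spacing $d+1$.

Since the stream is increasing, every stored key has its exact rank.
Up to key number $3N/4$, keeping the corners and the latest key has zero loss, and every zero-loss choice must keep them.
At that time, therefore, the survivors are exactly the corners and the latest key.

We claim that this remains true.
Before each later compaction, the segment from the last corner to the previous latest key rises by at least $N/4\ge M$ and has spacing in $[d,d+1]$.
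By \eqref{eq:kink}, keeping the corners and the new latest key has loss at most $B/d<M/6$.
Every other choice drops an interior corner.
Its new chord spans a rise of at least $M$ on both sides of that corner, where the spacings are $4d$ and at most $2d$.
Its loss is therefore at least $\frac12\cdot\frac M3$, which proves the claim.

At the end, a single chord joins the last corner to the last key.
By \eqref{eq:kink} with $n_1,n_2\ge N/4$, the error at key number $3N/4$ is at least
\[
\frac{N}{8(d+1)}\ge\frac{N}{24K/M+16}\ge\frac{\min\{M^2,N\}}{40}.\qedhere
\]
\end{proof}

To run this example through the full sketch, take the KLL capacities to be even and repeat each key $2^{H-t}$ times.
Every KLL compaction then pairs equal items, so the linear compactor receives our stream regardless of the coin flips.
Appending $O(k2^{H-t})$ larger items flushes the last keys through.
The resulting error is $\Omega(n\min\{1,2^t/(t^2k)\})$, which matches the bound on the linear compactor in~\cite{schiefer}.

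\section{The bisecting compactor}\label{sec:algorithm}

Our rule maintains a partition of the key space.
As in the q-digest~\cite{qdigest} and SplineSketch~\cite{spline}, a part that receives many keys is halved.
We use a GK summary to decide which boundaries may later be forgotten.
When $M>b$, this summary sees only $O(Kb)$ boundaries, however large $N$ is.

\paragraph{Cuts and buckets.}
A \emph{cut} is a half-integer.
The current cuts, which always include $1/2$ and $2^b+1/2$, divide the key space into \emph{buckets}.
Each bucket counts its \emph{loose} keys.
We also run a GK summary with accuracy $\gamma=C_0(\log L)/K$, for a large constant $C_0$.
Its inputs are copies of cuts, which we call \emph{markers}, with ties broken by arrival time.
An inner cut is \emph{obsolete} if the summary stores no copy of it.

\paragraph{Adding a key.}
Suppose first that $M>b$, and let $w=\lceil M/b\rceil\ge2$.
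An arriving key becomes loose in its bucket.
We then repeat the first applicable step below until neither applies.
\begin{enumerate}
\item If a bucket $[l,r]$ has at least $w$ loose keys, they form a \emph{packet} and cease to be loose.
Add a cut $z$ that divides the integers in the bucket as evenly as possible, and feed the markers $l,z,r$ to the summary.
\item If a cut is obsolete, remove it and add the counters of the two buckets that merge.
\end{enumerate}
Packets are used only in the analysis.
Each has between $w$ and $2w$ keys, so the loop terminates.
An execution of Step~1 directly follows an arrival or an execution of Step~2.
Hence the number of cuts never exceeds its value at the start of the loop by more than one.

If $M\le b$, we omit Step~1.
Instead, just before a key $y$ enters its bucket, we add the cuts $y\pm1/2$ and feed both to the summary.

\paragraph{Compacting.}
Batches are added to the linear compactor as before.
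At a compaction, we keep the smallest and largest stored key in each bucket.
The remaining survivors may be chosen in any way, for example to minimize the supremum loss.

\section{Analysis}

We prove the lower bound in a more permissive model.
A \emph{chord sketch} of capacity $K$ maintains a function $f:\mathbb R\to\mathbb R$, initially zero.
When a key $y$ arrives, the step $\one[x\ge y]$ is added to $f$.
The sketch then performs finitely many \emph{chord operations}.
Each chooses reals $u<v$ and replaces $f$ on $[u,v]$ by the line through $(u,f(u))$ and $(v,f(v))$.
Afterwards $f$ must have at most $K$ \emph{knots}, meaning points at which it is not locally affine.
The choices may depend on $N$, on all past keys, and on random coins.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property.
Let $b\ge3\log N$ and $E\ge0$.
For every randomized chord sketch of capacity $K$, there is a fixed stream of $N$ distinct $b$-bit keys at the end of which
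\[
\Pr\Big[\sup_q|f(q)-R(q)|\le E\Big]\le\frac{C\,(1+E/M)}{\log\min\{M,b,K\}}.
\]
The same holds for a linear compactor with any randomized compaction rule.
\end{theorem}

\begin{theorem}\label{thm:upper}
Given $N$ and $b$, the bisecting compactor uses $O(K)$ words of $b$ bits and has error $O(M\log\min\{M,b\})$ on every stream of $N$ distinct $b$-bit keys.
It prescribes at most $K/4$ survivors at each compaction.
\end{theorem}

Like the adversaries of~\cite{hung,cv}, ours inserts new keys where earlier errors have accumulated.
The new difficulty is that interpolation errors have signs, and a sketch that knows the true ranks can try to cancel them.
We prevent this with a dense block of keys, the \emph{guard}, followed by exponentially spaced blocks.
To repair an underestimate among the latter, the sketch must flatten the guard, and it can never restore the guard afterwards.
A counting argument then shows that underestimates accumulate unless there are many knots.

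\paragraph{Analyzing the chords.}
A fixed sequence of chord operations acts linearly on functions and preserves monotonicity.
We may therefore view $f$ as the distribution function of a mass and follow each part of that mass separately.
The next lemma says that mass cannot be concentrated far from where it starts.
It is a continuous counterpart of H\"aggstr\"om's bound for repeated averaging on a line~\cite{haggstrom}.

\begin{lemma}\label{lem:spread}
Let $F$ be obtained from $\one[x\ge y]$ by chord operations.
If $[u,v]$ is at distance $d>0$ from $y$, then $F(v)-F(u)\le(v-u)/d$.
\end{lemma}

\begin{proof}
We have $0\le F\le1$.
We claim that $F(x)/(x-y)$ stays nonincreasing on $(y,\infty)$.
Consider a chord whose right end exceeds $y$, and let $\ell$ be its line.
Then $\ell(y)\ge0$: this follows from $F\ge0$ if the left end is at most $y$, and from the claim at the two ends otherwise.
Thus $\ell(x)/(x-y)$ is nonincreasing on $(y,\infty)$.
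Since $\ell$ agrees with $F$ at both ends, the claim is preserved.

For $y<u$ we obtain $F(v)-F(u)\le F(u)(v-u)/(u-y)$.
For $y>v$, apply the reflected argument to $1-F$.
\end{proof}

\paragraph{Constructing the stream.}
Let $m$ be the largest multiple of $6$ with $3m^5\le\min\{M,b,K\}$.
We may assume that $m$ exceeds a large constant and that $E\le M\ln m$, since Theorem~\ref{thm:lower} is otherwise trivial for large $C$.
Set
\begin{gather*}
A=m^3,\qquad P=\lfloor K/A\rfloor,\qquad W=\Big\lfloor\frac{N}{3PmA}\Big\rfloor,\qquad G=AW,\qquad \mu=3mAW,\\
\Lambda=66mA,\qquad \sigma_j=G\Lambda^{2+(2A+2)(m-j)}\quad(0\le j\le m),\qquad D=\sigma_0.
\end{gather*}
Then $K/2\le PA\le K$ and $W\ge1$, and consequently
\begin{equation}\label{eq:params}
P\mu\le N\le2P\mu,\qquad \frac M{6m}\le W\le\frac Mm,\qquad \frac{22\mu}\Lambda=W,\qquad G>2E+W.
\end{equation}

A \emph{cluster} with origin $o$ and scale $\sigma$ is described by the points
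\[
p_h=o+\sigma\Lambda^{2h},\qquad q_h=p_h+2\sigma,\qquad r_h=o+\sigma\Lambda^{2h+1}.
\]
Its \emph{guard} consists of the $G$ integers in $(o+\sigma,o+\sigma+G]$.
For $1\le h\le A$, its $h$th \emph{atom} consists of the $W$ integers in $(p_h,p_h+W]$.
That atom has \emph{cell} $(p_h,p_{h+1}]$, \emph{slot} $[p_h+\sigma,q_h]$, and \emph{probe} $r_h$.
The \emph{span} of the cluster is $[o,p_{A+1}]$, which has length $\sigma_{j-1}$ when $\sigma=\sigma_j$.

To the right of $[1,N]$, lay out $P$ \emph{windows} of length $D$, each preceded by an empty gap of length $4PD$.
The stream begins with the padding keys $1,\dots,N-2PmAW$ and continues with $m$ stages.
Stage $j$ presents one cluster of scale $\sigma_j$ in each window, and all keys of the stage arrive in increasing order.
A cluster of stage $1$ spans its window.
Each later cluster has its origin at the left end of an unused slot of an earlier cluster, and so fits inside that slot.
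There are exactly $N$ keys, all distinct, with at most $\mu$ in each window.
Since $P^2G\le N^2$, the largest key is at most
\[
N+5P^2D\le N^2\,2^{O(m^4\log m)}\le N^2\,2^{m^5}\le2^b.
\]
Note that no key ever falls in $(q_h,p_{h+1}]$, and that the only keys in $[o,p_1]$ are those of the guard.

It remains to choose the slots, which we do separately in each window.
Atoms are \emph{live} when they arrive.
After stage $j$ we choose a live atom $x_j$.
If $j<m$, the next cluster goes into its slot, and $x_j$ and all live atoms to its left cease to be live.
Thus the live atoms form a stack with its top on the left, their cells are disjoint, and those in one cluster form a suffix of that cluster.
Let $\hgt(x)$ be the position of a live atom $x$ counted from the right, starting at one.
It does not change while $x$ is live.

At the end of stage $j$, call a live atom \emph{marked} if its cell contains a knot.
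Let $\rho_j(x)$ be the length of the run of consecutive unmarked live atoms of $x$'s cluster whose right end is $x$.
It is zero if $x$ is marked.
Put
\[
T=E/W+5m,\qquad \beta=\frac{4T}{mA},\qquad \Delta_1=0,\qquad V_0=0.
\]
For a live atom $x$ from stage $i\le j$, define
\[
u_j(x)=\min\{T,\ \Delta_i+\rho_j(x)\}.
\]
We choose $x_j$ to maximize $\Ex[u_j(x)]+\beta\hgt(x)$, call the maximum $V_j$, and set $\Delta_{j+1}=u_j(x_j)$.
The expectations are over the coins of the sketch on the prefix already constructed.
Hence the stream, the live atoms, and the numbers $V_j$ do not depend on the outcome of the coins.

\paragraph{Analyzing the guards.}
Let $\cS$ be the event that the final error is at most $E$.
At a moment $\tau$ between two operations, write $f_\tau$ and $R_\tau$ for the estimated and true rank functions, and $e_\tau=R_\tau-f_\tau$ for the underestimate.

We first bound the influence of one window on another.
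If $[u,v]$ meets a window, then keys outside that window contribute at most $\mu(v-u)/D$ to $f_\tau(v)-f_\tau(u)$.
For $v-u\ge2PD$ this follows from $N\le2P\mu$.
Otherwise those keys are at distance at least $2PD$ from $[u,v]$, and Lemma~\ref{lem:spread} applies.
Consequently, for every such interval,
\begin{equation}\label{eq:local}
f_\tau(v)-f_\tau(u)\le\mu+\mu(v-u)/D.
\end{equation}

\begin{lemma}\label{lem:guard}
Fix a cluster and $1\le h\le A$, and let $(q,r)$ be $(q_h,r_h)$ or $(r_h,p_{h+1})$.
Let $s\le\tau$ be moments after the guard of the cluster has arrived.
On $\cS$, we have $e_\tau(q)\ge e_s(r)-W$.
\end{lemma}

\begin{proof}
Put $d=r-o$, so that $\Lambda\sigma\le d\le D$ and $q-o\le2d/\Lambda$.
From moment $s$ onward, we maintain the inequality
\begin{equation}\label{eq:barrier}
f(x)\le c+\lambda\max\{x-o,0\}\qquad\text{for all }x.
\end{equation}
Initially $c=f_s(r)$ and $\lambda=2\mu/d$.
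The inequality then holds by monotonicity for $x\le r$, and by \eqref{eq:local} on $[o,x]$ for $x>r$.
When a key $y\le r$ arrives, increase $c$ by one.
When a key $y>r$ arrives, increase $\lambda$ by $1/(y-o)$.
Both updates preserve \eqref{eq:barrier}, and at all times
\[
\lambda\le\frac{2\mu}d+\frac\mu d+\frac N{4PD}\le\frac{4\mu}d.
\]

A chord operation on $[u,v]$ also preserves \eqref{eq:barrier}, unless $u<o<v$ and $f(v)>c$.
Suppose that such an operation occurs, and consider the function just after the first one.
We bound its increase over the interval
\[
J=(o+\sigma-\sigma/\Lambda,\ o+\sigma+2\sigma/\Lambda].
\]
If the chord reaches $J$, its length is at least $\sigma/2$, so its slope is at most $4\mu/\sigma$ by \eqref{eq:local}.
The part of $J$ to the left of $v$ thus contributes at most $12\mu/\Lambda$.
On the part to the right of $v$, the function lies between $c$ and $c+2\sigma\lambda\le c+8\mu/\Lambda$.
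Hence $J$ now holds mass at most $20\mu/\Lambda$.

We next bound the final mass in the guard interval $(o+\sigma,o+\sigma+G]$, using $G\le\sigma/\Lambda^2$.
Consider the mass of this window's keys that is now outside $J$, together with this window's future keys.
It totals at most $\mu$ and lies at distance at least $\sigma/\Lambda$ from the guard interval.
By Lemma~\ref{lem:spread}, integrated over this mass, it contributes at most $\mu/\Lambda$.
Keys outside the window contribute at most $\mu G/D\le\mu/\Lambda$.
The final estimate therefore rises by at most $22\mu/\Lambda=W$ across the guard, while the true rank rises by $G>2E+W$.
This is impossible on $\cS$.

So \eqref{eq:barrier} holds at moment $\tau$, and
\[
f_\tau(q)\le f_s(r)+R_\tau(r)-R_s(r)+8\mu/\Lambda.
\]
The lemma follows because $R_\tau(q)=R_\tau(r)$.
\end{proof}

It follows that, on $\cS$, the truncation in the definition of $u_j$ has no effect.

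\begin{lemma}\label{lem:accumulate}
On $\cS$, every atom $x$ from stage $i$ that is live at the end of stage $j$ satisfies $\Delta_i+\rho_j(x)\le T$.
\end{lemma}

\begin{proof}
Work in the window of $x$.
Let $B_1=0$, and for $i>1$ let $B_i$ be the underestimate at the probe of $x_{i-1}$ at the end of stage $i-1$.

Let $s$ be the moment just after atom $h$ of cluster $i$ has arrived.
We claim that $e_s(p_{h+1})\ge B_i-W$.
If $i=1$, no key lies to the right of $p_{h+1}$ yet, so $e_s(p_{h+1})\ge0$.
If $i>1$, let $q\ge p_{h+1}$ be the right end of the slot of $x_{i-1}$.
No key lies in $(p_{h+1},q]$ yet, so $e_s(p_{h+1})\ge e_s(q)$.
Lemma~\ref{lem:guard}, applied to the cluster of $x_{i-1}$, gives $e_s(q)\ge B_i-W$, proving the claim.
Applying that lemma to cluster $i$ now gives
\begin{equation}\label{eq:birth}
e_\tau(r_h)\ge B_i-2W\qquad\text{for all }\tau\ge s.
\end{equation}

Let $\tau$ be the end of stage $j$, let $x$ be atom $h$, and put $\rho=\rho_j(x)$.
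If $\rho\ge1$, set $h'=h-\rho+1$.
The function $f_\tau$ is affine on $[r_{h'},p_{h+1}]$ and rises there by at most $2\mu$, by \eqref{eq:local}.
The interval $[r_{h'},r_h]$ occupies at most a $1/\Lambda$ fraction of it and contains $\rho-1$ atoms.
Thus $e_\tau(r_h)\ge e_\tau(r_{h'})+(\rho-2)W$, and \eqref{eq:birth} yields
\[
e_\tau(r_h)\ge B_i+(\rho-4)W.
\]
By \eqref{eq:birth}, this also holds if $\rho=0$.

Applying this inequality to the chosen atoms shows by induction that $B_i\ge(\Delta_i-4(i-1))W$.
Hence $e_\tau(r_h)\ge(\Delta_i+\rho-4m)W$.
Finally, the underestimate at $q_h$ is at most $E$ at the end of the stream, so Lemma~\ref{lem:guard} gives $e_\tau(r_h)\le E+W$.
Therefore $\Delta_i+\rho\le E/W+4m+1\le T$.
\end{proof}

\paragraph{Counting the knots.}
The reward $\beta\hgt(x)$ keeps many atoms live, and the maximality of $V_j$ keeps their runs short.

\begin{lemma}\label{lem:stack}
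In each window, the following hold.
\begin{enumerate}
\item[(a)] $0=V_0\le V_1\le\dots\le V_m\le5T$.
\item[(b)] For at least $m/6$ stages $i\le5m/6$, the last $A/4$ atoms of cluster $i$ stay live through stage $m$.
\item[(c)] If an atom $x$ from stage $i$ is live at the end of stage $j$, then $\Ex[\rho_j(x)\one_\cS]\le V_j-V_{i-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i>1$, the atoms of stage $i$ have heights $\hgt(x_{i-1}),\dots,\hgt(x_{i-1})+A-1$.
Thus each of them satisfies
\begin{equation}\label{eq:height}
\Ex[\Delta_i]+\beta\hgt(x)\ge V_{i-1},
\end{equation}
and the leftmost does so with a surplus of at least $\beta(A-1)$.
The same is true for $i=1$.
Since $u_j(x)\ge\Delta_i$ always, we get $V_i\ge V_{i-1}+\beta(A-1)$.
Also $V_m\le T+\beta mA=5T$, which proves (a).

Next,
\[
\hgt(x_m)\ge(V_m-T)/\beta\ge m(A-1)-mA/4\ge mA/2.
\]
So at least half of all atoms are live at the end of stage $m$.
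At least $m/3$ clusters must then have $A/4$ or more live atoms.
Discarding the last $m/6$ stages proves (b).

The variable $u_j(x)-\Delta_i$ is nonnegative, and it equals $\rho_j(x)$ on $\cS$ by Lemma~\ref{lem:accumulate}.
By \eqref{eq:height} and the definition of $V_j$, its expectation is at most $V_j-V_{i-1}$.
This proves (c).
\end{proof}

We now add up the knots needed by clusters of each age.
The result is a harmonic sum, as in the space analysis of lossy counting~\cite{manku}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\delta=\Pr[\cS]$, which we may assume is positive, and let $a=A/4$.
Choose exactly $m/6$ clusters in each window as in Lemma~\ref{lem:stack}(b), and call this collection $\mathcal I$.

Fix an age $1\le g\le m/6$.
For a cluster $I\in\mathcal I$ from stage $i$, let $\kappa_{I,g}$ be one plus the number of its last $a$ atoms that are marked at the end of stage $j=i+g-1$.
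Starting a new block at each marked atom divides these $a$ atoms into at most $\kappa_{I,g}$ blocks.
The $l$th atom of a block has $\rho_j(x)+1\ge l$.
By convexity, the sum of $\rho_j(x)+1$ over the $a$ atoms is at least $a^2/(2\kappa_{I,g})$.
Lemma~\ref{lem:stack}(c) therefore gives
\[
\Ex[\one_\cS/\kappa_{I,g}]\le\frac2a\,(V_{i+g-1}-V_{i-1}+1).
\]
In one window, each increment of $V$ appears in at most $g$ of these differences.
By Lemma~\ref{lem:stack}(a) and $m\le T$,
\[
\sum_{I\in\mathcal I}\Ex[\one_\cS/\kappa_{I,g}]\le\frac{2P}a\,(5gT+m)\le\frac{48PgT}A.
\]
The Cauchy--Schwarz inequality now yields
\[
\sum_{I\in\mathcal I}\Ex[\one_\cS\,\kappa_{I,g}]\ge\frac{(\delta Pm/6)^2A}{48PgT}=\frac{\delta^2Pm^2A}{1728\,gT}.
\]

On the other hand, live cells are disjoint, so at most $K$ atoms are marked at the end of each stage.
Hence $\sum_{g,I}\kappa_{I,g}\le mK+Pm^2\le2mK$ for every outcome of the coins.
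Summing over $g$ gives
\[
2\delta mK\ge\frac{\delta^2Pm^2A\ln(m/6)}{1728\,T}.
\]
By \eqref{eq:params}, $PmAW\ge N/6$ and $TW\le E+5M$.
It follows that
\[
\delta\le\frac{20736\,(E/M+5)}{\ln(m/6)},
\]
which is the required bound because $m=\Theta(\min\{M,b,K\}^{1/5})$.

Lastly, consider a linear compactor.
Run alongside it a chord sketch that, after each batch and its compaction, draws the chords between consecutive stored keys.
Its knots are among the at most $K$ stored or waiting keys.
The function $f_Y$ is within one of the exact rank function of $Y$, and interpolating two functions at the same keys does not increase their distance.
So the two estimates differ by at most $2M$ at the end.
Apply the bound just proved with $E+2M$ in place of $E$.
\end{proof}

\paragraph{Analyzing the bisecting compactor.}
We use one device three times.
An interval \emph{follows} a changing ordered set if its endpoints belong to the set and, whenever an endpoint is removed, it moves outward to the nearest remaining element.

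For a key $y$, let $[y^-,y^+]$ start as $\{y\}$ and follow the keys stored in the linear compactor.

\begin{lemma}\label{lem:sandwich}
For any compaction rule, the final error at $q$ is at most $2M+\#\{y:q\in[y^-,y^+]\}$.
\end{lemma}

\begin{proof}
We show that after $j$ batches, every stored key $z$ satisfies
\begin{equation}\label{eq:stored}
\#\{y:y^+\le z\}\le f(z)\le\#\{y:y^-<z\}+j.
\end{equation}
By monotonicity between adjacent stored keys, and exactness beyond the extreme ones, \eqref{eq:stored} implies
\begin{equation}\label{eq:all}
\#\{y:y^+\le q\}\le f(q)\le\#\{y:y^-\le q\}+j\qquad\text{for all }q.
\end{equation}
A compaction changes none of the quantities in \eqref{eq:stored} at a survivor.
A new batch $Y$ adds to $f(z)$ an amount between $\#\{y\in Y:y\le z\}$ and $\#\{y\in Y:y<z\}+1$.
This gives \eqref{eq:stored} for $j+1$ at the old keys.
At a new key $z$, use \eqref{eq:all} and the fact that no old endpoint equals $z$.
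Finally, $R(q)$ lies between the two counts in \eqref{eq:all}, and $j\le2M$.
\end{proof}

We need the following description of the GK summary.

\begin{theorem}[Greenwald and Khanna~\cite{greenwald}, as formulated in~\cite{assadi}]\label{thm:gk}
For $0<\gamma<1$, there is a deterministic summary that stores $O(\gamma^{-1}\log(2+\gamma n'))$ of its first $n'$ inputs, together with sentinels $\pm\infty$, using $O(1)$ words for each.
Every stored element has two integers $\rmin$ and $\rmax$, starting from $\rmin(-\infty)=0$ and $\rmax(+\infty)=1$.
An input inserted between neighbors $a<a'$ receives the values $\rmin(a)+1$ and $\rmax(a')$, after which both values of every larger element increase by one.
Deletions change no remaining value.
All neighbors $a<a'$ satisfy $\rmax(a')-\rmin(a)\le\gamma n'+1$.
\end{theorem}

The \emph{blur} of a marker starts as its own position and follows the set of cuts.
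The blur of a key starts as its bucket and also follows the set of cuts.

\begin{lemma}\label{lem:blur}
Suppose that $n'$ markers have been created.
An integer $q$ lies in the blurs of at most $\gamma n'$ markers.
It lies in the blurs of at most $w+2w(\gamma n'+b)$ keys if $M>b$, and of at most $1+\gamma n'$ keys if $M\le b$.
\end{lemma}

\begin{proof}
For a marker $v$, let $[v^-,v^+]$ start as $\{v\}$ and follow the elements stored in the GK summary.
Every stored marker is at a current cut, so this interval contains the blur of $v$.
The update rules give, by induction,
\[
\rmin(a)=\#\{v:v^+\le a\},\qquad \rmax(a')=1+\#\{v:v^-<a'\}
\]
for all neighbors $a<a'$.
If $a<q<a'$, exactly $\rmax(a')-1-\rmin(a)\le\gamma n'$ of these intervals contain $q$.

If $M\le b$ and the blur of a key $y\ne q$ contains $q$, then so does the blur of one of its two markers.
This settles that case.

Now let $M>b$.
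The blur of a loose key is its current bucket, so fewer than $w$ loose keys have $q$ in their blur.
The keys of a packet with markers $l,z,r$ share one blur, which equals $[l,r]$ when the packet forms.
At most $\gamma n'$ packets have a marker whose blur contains $q$.
Consider any other packet whose blur contains $q$.
Its blur can extend beyond $[l,r]$ only along with the blur of $l$ or $r$, so $l<q<r$.
Moreover, none of its three markers ever has $q$ in its blur.
The endpoints of those blurs are cuts, so the bucket of $q$ stays inside $[l,z]$ or inside $[z,r]$ from then on.
The bucket that forms the next such packet therefore has at most half as many integers, rounded up.
Every packet comes from a bucket with at least two integers, so there are at most $b$ such packets.
Each packet has at most $2w$ keys, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
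If $\gamma\ge1$, then $N=O(M\log L)$, so we can dispense with the summary and use a single bucket.
Assume that $\gamma<1$.
The number of markers is $n'\le3N/w\le3Kb$ if $M>b$, and $n'=2KM$ otherwise.
In both cases $n'\le3KL$.
By Theorem~\ref{thm:gk}, the summary stores
\[
O\Big(\frac K{C_0\log L}\,\log(2+3C_0L\log L)\Big)
\]
markers, which is at most $K/16$ for large $C_0$.
Between arrivals there are thus at most $K/16+1\le K/8$ buckets.
The rule uses $O(K)$ words and prescribes at most $K/4$ survivors.

The extreme stored keys of every bucket survive, so a compaction moves $y^-$ and $y^+$ only within their current buckets.
The blur of $y$ is a union of current buckets and never shrinks, so it always contains $[y^-,y^+]$.
These intervals have integer endpoints, so their greatest overlap is attained at an integer.
If $M>b$, then $wb\le2M$, and Lemmas~\ref{lem:sandwich} and~\ref{lem:blur} bound the error by
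\[
2M+w+2wb+6\gamma N=O(M\log L).
\]
If $M\le b$, they bound it by $2M+1+2\gamma N=O(M\log L)$.
\end{proof}

The cuts can also serve directly as the thresholds of a histogram.
Keep an estimated rank at each cut, increment it when a smaller key arrives, and use any monotone interpolant for new cuts and for queries.
By induction, the estimate at a cut $c$ lies between the number of key blurs that end at or before $c$ and the number that begin before $c$.
The error at an integer $q$ is then at most the number of key blurs containing $q$, which is $O(M\log L)$ by Lemma~\ref{lem:blur}.

\section{Discussion}

In the notation of~\cite{schiefer}, the supremum-loss compactor has worst-case weighted error $\Theta(n\min\{1,2^t/(t^2k)\})$.
The bisecting compactor of the same capacity has weighted error $O(n\min\{t,\log b\}/(tk))$ on distinct keys, which is $O(n/k)$ for every $t$.
No compaction rule improves the order of the first of these two bounds in the range where our theorems match.

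Theorem~\ref{thm:lower} concerns the interpolated function and the keys that it receives.
It does not cover nonlinear interpolants or answers corrected by a separate sketch.
It bounds the error over all queries, whereas the theorem of~\cite{schiefer} is stated for a single query.
By monotonicity and a union bound over $O(K)$ evenly spaced ranks, it also yields one fixed query with error $\Omega(M\log\min\{L,K\})$ with probability $\Omega(1/K)$.
Its constants are large, and it makes no numerical prediction for 64-bit keys.
When both $M$ and $b$ are superpolynomial in $K$, our bounds are $\Omega(M\log K)$ and $O(M\log\min\{M,b\})$, and we leave the gap between them open.

\begin{thebibliography}{99}

\bibitem{assadi}
Sepehr Assadi, Nirmit Joshi, Milind Prabhu, and Vihan Shah.
Generalizing Greenwald-Khanna streaming quantile summaries for weighted inputs.
In \emph{ICDT}, 2023. arXiv:2303.06288.

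\bibitem{cormode}
Graham Cormode, Abhinav Mishra, Joseph Ross, and Pavel Vesel\'y.
Theory meets practice at the median: a worst case comparison of relative error quantile algorithms.
In \emph{KDD}, pages 2722--2731, 2021.

\bibitem{cv}
Graham Cormode and Pavel Vesel\'y.
A tight lower bound for comparison-based quantile summaries.
In \emph{PODS}, 2020. arXiv:1905.03838.

\bibitem{dunning}
Ted Dunning.
The t-digest: Efficient estimates of distributions.
\emph{Software Impacts}, 7:100049, 2021.

\bibitem{greenwald}
Michael Greenwald and Sanjeev Khanna.
Space-efficient online computation of quantile summaries.
\emph{ACM SIGMOD Record}, 30(2):58--66, 2001.

\bibitem{gribelyuk}
Elena Gribelyuk, Pachara Sawettamalya, Hongxun Wu, and Huacheng Yu.
Simple \& optimal quantile sketch: Combining Greenwald-Khanna with Khanna-Greenwald.
In \emph{PODS}, 2024.

\bibitem{gsw}
Meghal Gupta, Mihir Singhal, and Hongxun Wu.
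Optimal quantile estimation: beyond the comparison model.
In \emph{FOCS}, 2024. arXiv:2404.03847.

\bibitem{haggstrom}
Olle H\"aggstr\"om.
A pairwise averaging procedure with application to consensus formation in the Deffuant model.
\emph{Acta Applicandae Mathematicae}, 119:185--201, 2012.

\bibitem{hung}
Regant Y.~S. Hung and Hing-Fung Ting.
An $\Omega(\frac1\eps\log\frac1\eps)$ space lower bound for finding $\eps$-approximate quantiles in a data stream.
In \emph{Frontiers in Algorithmics}, 2010.

\bibitem{kll}
Zohar Karnin, Kevin Lang, and Edo Liberty.
Optimal quantile approximation in streams.
In \emph{FOCS}, pages 71--78, 2016.

\bibitem{spline}
Aleksander {\L}ukasiewicz, Jakub T\v{e}tek, and Pavel Vesel\'y.
SplineSketch: Even more accurate quantiles with error guarantees.
In \emph{SIGMOD}, 2026. arXiv:2504.01206.

\bibitem{manku}
Gurmeet Singh Manku and Rajeev Motwani.
Approximate frequency counts over data streams.
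In \emph{VLDB}, 2002.

\bibitem{schiefer}
Nicholas Schiefer, Justin Y. Chen, Piotr Indyk, Shyam Narayanan, Sandeep Silwal, and Tal Wagner.
Learned interpolation for better streaming quantile approximation with worst-case guarantees.
In \emph{ACDA}, 2023. arXiv:2304.07652.

\bibitem{qdigest}
Nisheeth Shrivastava, Chiranjeeb Buragohain, Divyakant Agrawal, and Subhash Suri.
Medians and beyond: new aggregation techniques for sensor networks.
In \emph{SenSys}, 2004.

\end{thebibliography}

\end{document}
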